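\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\eo}{\epsilon_{\mathrm{opt}}}
\newcommand{\ep}{\epsilon_{\mathrm{prior}}}
\newcommand{\dd}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Passive Learning with or without Target Risk:\\ The Optimal Sample Complexity}
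\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study passive learning with nonnegative, smooth, convex losses whose expectation is strongly convex. Mahdavi and Jin showed that a feasible target risk $\ep$, if known to the learner, can be reached up to a constant factor with roughly $d\kappa^4\log(1/\ep)$ examples, where $d$ is the dimension and $\kappa$ the condition number. We determine the sample complexity of this problem up to absolute constants. To reach risk $(1+\tau)\ep$ with probability $1-\delta$, it is
\[
\Theta\Big(\kappa\log\min\Big\{d,\frac{\alpha R^2}{\ep}\Big\}+\frac{\kappa}{\tau}\log\frac1\delta\Big),
\]
where $\alpha$ is the modulus of strong convexity and $R$ is the radius of the domain. In particular, it stays bounded as the target risk tends to zero. Unlike earlier bounds with this property, ours requires no curvature of the empirical risk. Our algorithm does not use the target risk, while the lower bound holds for learners that know it. The main step shows that every fixed point of one pass of stochastic gradient descent over $O(\kappa\log(d/\delta))$ examples lies near the optimal hypothesis.
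\end{abstract}

\section{Introduction}

A passive learner receives independent examples from an unknown distribution and must choose a hypothesis whose expected loss, or risk, is close to the smallest possible value $\eo$. Its sample complexity is the number of examples it needs in order to succeed with probability $1-\delta$. For an additive error $\epsilon$, this number is usually polynomial in $1/\epsilon$. Analytic properties of the loss can reduce it. For instance, smooth nonnegative losses admit faster rates when $\eo$ is small~\cite{sst}.

Mahdavi and Jin~\cite{mj} found a much larger saving. Suppose that the loss is $\beta$-smooth, the risk is $\alpha$-strongly convex, and the learner is told a \emph{target risk} $\ep\ge\eo$. Put $\kappa=\beta/\alpha$. For linear prediction in $\R^d$ and a fixed $\tau>0$, their bound on the number of examples needed to reach risk $(1+\tau)\ep$ is
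\[
O\Big(d\kappa^4\Big(\log\frac1{\ep}\log\log\frac1{\ep}+\log\frac1\delta\Big)\Big).
\]

Later work improved this bound in two directions. Zhang and Zhou~\cite{zz} removed both the dimension and the need to know $\ep$. They reach risk $(1+\tau)\eo+\epsilon$ in expectation with $O(\kappa\tau^{-1}\log(1/\epsilon))$ examples, a number that still diverges as the target tends to zero. Hsu and Sabato~\cite{hs} removed the divergence under an extra hypothesis: for some sample size $n_\alpha$, the \emph{empirical} risk is strongly convex with constant probability. They use $O((n_\alpha+\kappa^2/\tau)\log(1/\delta))$ examples. Davis, Drusvyatskiy, Xiao and Zhang~\cite{ddxz} reduced $\kappa^2$ to $\kappa\,\mathrm{polylog}(\kappa)$ under the same hypothesis. That hypothesis does not follow from the assumptions of~\cite{mj}. As we show in Section~\ref{sec:price}, it can fail at every sample size even when $d=1$ and $\kappa=2$.

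In this work we settle the problem with no extra hypothesis. We prove that
\begin{equation}\label{eq:intro}
O\Big(\kappa\log d+\frac\kappa\tau\log\frac1\delta\Big)
\end{equation}
examples suffice for risk $(1+\tau)\eo$, however small $\eo$ is and however large the domain is. If only $(1+\tau)\ep$ is wanted, $d$ may be replaced by $\min\{d,1+\alpha R^2/\ep\}$. A lower bound matches this in all parameters simultaneously. The upper bound covers general convex losses on arbitrary compact convex domains, and it assumes neither bounded gradients nor light tails.

The new ingredient concerns the reuse of examples. One pass of stochastic gradient descent (SGD) over a fixed sample defines a nonexpansive map. We show that the values of this map at only $2d$ points, chosen independently of the sample, control the location of all its fixed points. This takes the place of a covering argument, and it is the reason that~(\ref{eq:intro}) contains $\log d$ rather than $d$.

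\subsection{More Related Work}

\paragraph{Empirical Risk Minimization} Zhang, Yang and Jin~\cite{zyj} analyze empirical risk minimization (ERM) when only the risk is strongly convex. With bounded gradients at the optimum, they obtain excess risk $O(1/(\alpha T^2)+\kappa\eo/T)$ from $T=\widetilde\Omega(\kappa d)$ examples, or from about $\kappa^2$ examples for linear prediction. A related stability bound~\cite{zhu} also needs $T=\Omega(\kappa^2)$. For quadratic losses, the threshold $\kappa\log d$ is familiar from the matrix Chernoff inequality~\cite{tropp}. We obtain the same threshold for losses that need not have second derivatives.

\paragraph{Stochastic Optimization} Geometric convergence of SGD down to the noise level at the optimum is well understood in expectation~\cite{mb,nsw,stich,zz}, and instance-dependent refinements are available when the Hessian of the risk is Lipschitz~\cite{jp}. Our Lemmas~\ref{lem:pass} and~\ref{lem:stage} are standard estimates of this kind, and the doubling stages come from~\cite{hk}. Reusing examples can cause overfitting for nonsmooth losses~\cite{vkl}, and it improves the known rates for federated convex optimization under interpolation~\cite{nddg}.

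\paragraph{High Confidence and Adaptivity} Our last step is a median-of-means tournament~\cite{lm} in the min-max form of~\cite{ll}; see~\cite{bm} for tournaments in convex stochastic optimization. One of our two implementations adds Gaussian noise so that a sample can be used repeatedly, an idea taken from adaptive data analysis~\cite{dwork}. The other finds approximate fixed points by the ellipsoid method, as in~\cite{hks}.

\paragraph{Outline} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:price} states the lower bound and explains the idea of the algorithm. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:analysis} proves the main theorem. Section~\ref{sec:conc} lists open questions. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\cH\subset\R^d$ be compact and convex, with $0\in\cH$ and $\|\w\|\le R$ on $\cH$. All norms are Euclidean, and $\Pi$ is the projection onto $\cH$. Examples $\z$ are drawn independently from an unknown distribution $\D$. The loss $\ell(\w,\z)$ is measurable, and the risk $\cL(\w)=\E\,\ell(\w,\z)$ is finite.

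\begin{definition}[Strong convexity]
A differentiable $f$ is $\alpha$-strongly convex on $\cH$ if $f(\bu)\ge f(\bv)+\dd{\nabla f(\bv)}{\bu-\bv}+\frac\alpha2\|\bu-\bv\|^2$ for all $\bu,\bv\in\cH$.
\end{definition}

\begin{definition}[Smoothness]
A differentiable $f:\R^d\to\R$ is $\beta$-smooth if $\nabla f$ is $\beta$-Lipschitz.
\end{definition}

Our standing assumptions are that each $\ell(\cdot,\z)$ is nonnegative, convex and $\beta$-smooth on $\R^d$, and that $\cL$ is $\alpha$-strongly convex on $\cH$. The learner knows $\alpha$ and $\beta$, and $\kappa=\beta/\alpha\ge1$. The model of~\cite{mj} is the special case of \emph{linear prediction}: $\cH$ is the ball of radius $R$, $\z=(\x,y)$ with $\|\x\|\le1$, and the loss is a nonnegative convex $\beta$-smooth function of $\dd\w\x$. In that case $d\le\kappa$, because $\E[\x\x^\top]$ has an eigenvalue at most $1/d$.

A convex $\beta$-smooth function $f$ satisfies, for all $\bu,\bv\in\R^d$~\cite[Theorem 2.1.5]{nesterov},
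\begin{align}
\|\nabla f(\bu)-\nabla f(\bv)\|^2&\le2\beta\big(f(\bu)-f(\bv)-\dd{\nabla f(\bv)}{\bu-\bv}\big),\label{eq:breg}\\
\|\nabla f(\bu)-\nabla f(\bv)\|^2&\le\beta\dd{\nabla f(\bu)-\nabla f(\bv)}{\bu-\bv}.\label{eq:coco}
\end{align}
If $f\ge0$, evaluating $f$ at $\bu-\nabla f(\bu)/\beta$ also gives $\|\nabla f(\bu)\|^2\le2\beta f(\bu)$. Hence stochastic gradients are square integrable, and $\nabla\cL=\E\nabla\ell$ by dominated convergence.

Let $\w_*$ minimize $\cL$ over $\cH$, and put
\[
\eo=\cL(\w_*),\qquad \cE(\w)=\cL(\w)-\eo,\qquad \g_*=\nabla\cL(\w_*).
\]
We allow $\g_*\ne0$. We measure the noise at the optimum by
\begin{equation}\label{eq:nu}
\nu=\frac1\beta\,\E\|\nabla\ell(\w_*,\z)-\g_*\|^2\le2\eo.
\end{equation}
Split the excess risk as $\cE=A+B$, where $A(\w)=\dd{\g_*}{\w-\w_*}$. For $\w\in\cH$, optimality and strong convexity give
\begin{equation}\label{eq:growth}
A(\w)\ge0,\qquad \cE(\w)\ge B(\w)\ge\frac\alpha2\|\w-\w_*\|^2 .
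\end{equation}
Adding and subtracting $\nabla\ell(\w_*,\z)$ and using~(\ref{eq:breg}), we also have
\begin{equation}\label{eq:moment}
\E\|\nabla\ell(\w,\z)-\g_*\|^2\le4\beta B(\w)+2\beta\nu .
\end{equation}

\section{The Price of Unseen Directions}\label{sec:price}

We first ask what any learner must pay. An example may carry information about a given coordinate only with probability $1/\kappa$. The learner must then wait until it has seen every coordinate that matters, and it must also average out the noise. These two tasks give the two terms of the following bound, which is proved in Appendix~\ref{app:lower} by standard coupon-collector and two-point arguments.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\cH$ be the ball of radius $R$, and let $\kappa\ge2$, $0<\ep\le\alpha R^2/5$, $0<\tau\le1$ and $0<\delta\le1/8$. Suppose that a possibly randomized learner, which knows all these parameters, uses at most $T$ examples and attains $\cL(\wh)\le(1+\tau)\ep$ with probability at least $1-\delta$ on every problem with $\eo\le\ep$. Then
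\[
T\ge\max\left\{\frac\kappa2\ln\min\Big\{d,\Big\lfloor\frac{\alpha R^2}{5\ep}\Big\rfloor\Big\},\ \frac{\kappa}{4\tau}\ln\frac1{4\delta}\right\}.
\]
If $d\le\kappa$, this holds already for linear prediction with the squared loss.
\end{theorem}

The first term stops growing once $\ep$ falls below about $\alpha R^2/d$. The guarantees for one-pass SGD do not stop there, since they charge order $\kappa$ fresh examples for every halving of the error. To match the lower bound, we will reuse examples.

The usual analysis of reuse passes through strong convexity of the empirical risk, which may be absent. Take $d=1$, $\cH=[-1,1]$ and $x=1$, and let the label $y=(y_j)_{j\ge0}$ be a sequence of independent fair bits. Define the loss by $\ell(0,y)=\ell'(0,y)=0$ and
\[
\ell''(w,y)=\beta y_j\quad\text{for }2^{-j-1}<|w|<2^{-j},\qquad \ell''(w,y)=\beta\quad\text{for }|w|>1.
\]
Then $\cL(w)=\beta w^2/4$ on $\cH$, so $\kappa=2$. Yet in any finite sample there are almost surely infinitely many $j$ for which every example has $y_j=0$. The empirical risk is therefore affine on intervals arbitrarily close to the optimum.

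Here, informally, is how we avoid this obstacle. Let $\Phi$ send a starting point to the result of one SGD pass over the sample. A pass of length $O(\kappa\log d)$ shrinks the distance from any \emph{prescribed} point to $\w_*$ by a factor polynomial in $d$, down to the noise level. In particular it does so for the $2d$ points $\w_*\pm s\e_i$, where $\e_1,\dots,\e_d$ is the standard basis. Now let $\bv$ be any point much farther than $s\sqrt d$ from $\w_*$. One of the $2d$ points is closer to $\bv$ than $\w_*$ is, by a margin of order $s/\sqrt d$, and $\Phi$ sends that point almost to $\w_*$. Since $\Phi$ cannot increase distances, it must move $\bv$ too. Thus no distant point is fixed by $\Phi$, even if it is chosen after seeing the sample.

\section{Algorithm and Main Result}\label{sec:alg}

\subsection{Description of Algorithm}

An SGD step with example $\z$ and step size $\eta$ is the map
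\[
G_{\z}(\w)=\Pi\big(\w-\eta\nabla\ell(\w,\z)\big).
\]
By~(\ref{eq:coco}), it is nonexpansive (that is, $1$-Lipschitz) when $\eta\le2/\beta$. So is the \emph{pass map} of a sample $\z_1,\dots,\z_N$,
\begin{equation}\label{eq:pass}
\Phi=G_{\z_N}\circ\dots\circ G_{\z_1}\circ\Pi:\ \R^d\to\cH .
\end{equation}
Unless stated otherwise, $\Phi$ uses $\eta=1/(4\beta)$. Krasnosel'ski\u{\i}'s theorem~\cite{kras} states that, for a nonexpansive map $\Phi$ of a compact convex subset of $\R^d$ into itself, the iteration $\bu\leftarrow(\bu+\Phi(\bu))/2$ converges to a fixed point. Our algorithm starts from this limit. Theorem~\ref{thm:cost} below replaces the limit by a finite computation.

The rest of the algorithm works in stages. Put
\begin{equation}\label{eq:param}
T_0=\lceil32\kappa\rceil,\qquad q=\lceil\log_2(18/\tau)\rceil,\qquad k=\lceil\log_2(4/\delta)\rceil .
\end{equation}
A \emph{stage of level $i$} starts from a point $\w_0\in\cH$, makes $n=2^iT_0$ SGD steps on fresh examples with $\eta=8/(\alpha n)$, and returns the average of the iterates $\w_1,\dots,\w_n$. Each stage starts from the output of the previous one. Algorithm~\ref{alg:refine} combines such stages with a final selection, and Algorithm~\ref{alg:main} is the complete learner.

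\begin{algorithm}[t]
\caption{Convex Learning from a Fixed Point}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} integer $m\ge1$, accuracy $\tau$, failure probability $\delta$
\IF{$m<\log_2d$}
\STATE Return $\textsc{Refine}(0,m)$.
\ELSE
\STATE Draw $N=\lceil4\kappa\ln(32d/\delta)\rceil$ examples and form their pass map $\Phi$.
\STATE Let $\bu$ be the limit of $\bu\leftarrow(\bu+\Phi(\bu))/2$, started at $0$.
\STATE Return $\textsc{Refine}(\bu,m')$, where $m'=\lceil\log_4(64d^2/\delta)\rceil$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Refine}(\bu,m)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Starting from $\bu$, run $m$ stages of level $0$.
\STATE Run one stage at each of the levels $1,\dots,q$. Call the result $\bc_0$.
\STATE Run $k$ more stages of level $q$, with outputs $\bc_1,\dots,\bc_k$.
\STATE Draw $2k+1$ fresh blocks, each of $384\cdot2^qT_0$ examples.
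\STATE For all $i,j$, let $\widehat\Delta(\bc_i,\bc_j)$ be the median of the $2k+1$ block averages of $\ell(\bc_i,\z)-\ell(\bc_j,\z)$.
\STATE Return the first $\bc_i$ that minimizes $\max_j\widehat\Delta(\bc_i,\bc_j)$.
\end{algorithmic}
\end{algorithm}

Three features account for the sample complexity.
\begin{itemize}
\item The fixed point erases the initial error, whatever its size. What remains is proportional to the noise $\nu$, with a factor polynomial in $d/\delta$.
\item The stages of level $0$ reduce the error geometrically, so removing that factor costs only $O(\kappa\log(d/\delta))$ examples.
\item All candidates lie on one trajectory. The warm start is paid for once, so $\log d$ and $\log(1/\delta)$ add instead of multiplying.
\end{itemize}

\subsection{Main Result on Sample Complexity}

From here on, $0<\tau\le1$ and $0<\delta\le1/2$, and $O(\cdot)$ hides only absolute constants.

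\begin{theorem}[Convergence Rate]\label{thm:main}
For every integer $m\ge1$, Algorithm~\ref{alg:main} uses $O\big(\kappa m+\frac\kappa\tau\ln\frac1\delta\big)$ examples. With probability at least $1-\delta$, its output satisfies
\[
\cL(\wh)\le
\begin{cases}
(1+\tau)\eo+\tau\alpha R^2\,4^{-m}&\text{if }m<\log_2d,\\[2pt]
(1+\tau)\eo&\text{if }m\ge\log_2d .
\end{cases}
\]
\end{theorem}

The geometric term, which persists for all $m$ in the main theorem of~\cite{mj}, thus vanishes once $m$ reaches $\log_2d$. The proof gives slightly more: $(1+\tau)\eo$ can be replaced by $\eo+\tau\nu/2$.

\begin{corollary}[Sample Complexity]\label{cor:main}
For every positive $\ep\ge\eo$, risk at most $(1+\tau)\ep$ is attained with probability at least $1-\delta$ from
\begin{equation}\label{eq:opt}
O\left(\kappa\ln\Big(1+\min\Big\{d,\frac{\alpha R^2}{\ep}\Big\}\Big)+\frac\kappa\tau\ln\frac1\delta\right)
\end{equation}
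examples. Throughout the range of Theorem~\ref{thm:lower}, this is optimal up to an absolute constant.
\end{corollary}

Knowing the target gives no advantage beyond a constant factor. Given only a budget of $T$ examples, choose $m$ of order $T/\kappa$ and an accuracy parameter of order $\kappa\ln(1/\delta)/T$. This single run meets every pair $(\ep,\tau)$ for which $T$ exceeds a constant multiple of~(\ref{eq:opt}).

We next bound the computation. Part (a) below keeps the sample size~(\ref{eq:intro}). Part (b) has the gradient cost of SGD and pays only a doubly logarithmic term in the sample size. The proof is in Appendix~\ref{app:cost}.

\begin{theorem}[Computational Cost]\label{thm:cost}
Let $0<\epsilon<\alpha R^2$, $\Lambda=\lceil\ln(\alpha R^2/\epsilon)\rceil$ and $T_*=\kappa\ln d+\frac\kappa\tau\ln\frac1\delta$. Risk at most $(1+\tau)\eo+\epsilon$ is attained with probability at least $1-\delta$, without knowledge of $\eo$, using either
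\begin{enumerate}
\item[(a)] $O(T_*)$ examples, $O(T_*+\kappa d^2\Lambda\ln(d/\delta))$ SGD steps and $O(d^2\Lambda)$ ellipsoid updates; or
\item[(b)] $O(T_*+\kappa\ln\Lambda)$ examples and $O(T_*+\kappa\Lambda)$ SGD steps.
\end{enumerate}
Both methods also evaluate the loss $O(T_*\ln(1/\delta))$ times.
\end{theorem}

In the noiseless case, the same argument gives a bound for plain ERM with a sharp constant.

\begin{theorem}[Exact Recovery]\label{thm:erm}
If $\eo=0$, the probability that the empirical risk of $n\ge1$ examples has a minimizer in $\cH$ other than $\w_*$ is at most $2d(1-1/\kappa)^n$. For no $d\ge1$ and $\kappa>1$ can the factor $2d$ be reduced.
\end{theorem}

\begin{remark}
The first branch of Algorithm~\ref{alg:main} and its analysis apply unchanged to a closed bounded convex subset of a separable Hilbert space. Hence~(\ref{eq:opt}) holds with $d=\infty$. This is a high-probability answer to the nonparametric question of~\cite{mj}, which was answered in expectation in~\cite{zz}. Theorem~\ref{thm:lower} shows that a dimension-free bound for general losses must contain $\log(1/\ep)$.
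\end{remark}

\section{Analysis}\label{sec:analysis}

The main theorem follows from two statements. The first is the key step, and it locates all approximate fixed points at once.

\begin{theorem}\label{thm:fixed}
Let $\Phi$ be the pass map of $N\ge4\kappa\ln(32d/\delta)$ examples, and fix $\zeta\ge0$. With probability at least $1-\delta/2$, every $\bv\in\R^d$ with $\|\Phi(\bv)-\bv\|\le\zeta$ satisfies
\[
\|\bv-\w_*\|\le8d\,\max\Big\{\sqrt{\frac{\nu}{\alpha\delta}},\ \zeta\Big\}.
\]
\end{theorem}

The second turns a rough starting point into an accurate hypothesis.

\begin{theorem}\label{thm:refine}
Fix $\bu\in\cH$ and $m\ge1$. Algorithm~\ref{alg:refine} uses $O\big(\kappa m+\frac\kappa\tau\ln\frac1\delta\big)$ examples. With probability at least $1-\delta/2$, its output satisfies
\[
\cE(\wh)\le\frac\tau{18}\Big(4^{-m}\alpha\|\bu-\w_*\|^2+8\nu\Big).
\]
\end{theorem}

We derive the main results first and prove these two theorems afterwards.

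\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m<\log_2d$, apply Theorem~\ref{thm:refine} with $\bu=0$, and use $\|\w_*\|\le R$ and~(\ref{eq:nu}).

Otherwise, Theorem~\ref{thm:fixed} with $\zeta=0$ shows that, with probability at least $1-\delta/2$,
\[
4^{-m'}\alpha\|\bu-\w_*\|^2\le4^{-m'}\,\frac{64d^2}{\delta}\,\nu\le\nu .
\]
The examples of Algorithm~\ref{alg:refine} are independent of $\bu$, so Theorem~\ref{thm:refine} applies conditionally on $\bu$. With probability at least $1-\delta$ we obtain $\cE(\wh)\le\tau\nu/2\le\tau\eo$. Finally, $N$ and $\kappa m'$ are both $O(\kappa m+\kappa\ln(1/\delta))$, because $\log_2d\le m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Put $D=\min\{d,\alpha R^2/\ep\}$. Apply Theorem~\ref{thm:main} with accuracy $\tau/2$ and $m=\lceil\log_2(1+D)\rceil$. If $m<\log_2d$, then $D=\alpha R^2/\ep$, and so $\alpha R^24^{-m}\le\ep$. In both cases $\cL(\wh)\le(1+\tau)\ep$.

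For optimality, let $p=\min\{d,\lfloor\alpha R^2/(5\ep)\rfloor\}$. In the range of Theorem~\ref{thm:lower} we have $1+D\le11p$ and $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta\ge\ln2$. So the lower bound has the order of~(\ref{eq:opt}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We need two lemmas. The first describes a pass from a prescribed point and is proved in Appendix~\ref{app:sgd}.

\begin{lemma}\label{lem:pass}
For every fixed $\w\in\R^d$, the pass map of $N$ examples satisfies
\[
\E\|\Phi(\w)-\w_*\|^2\le e^{-N/(4\kappa)}\|\w-\w_*\|^2+\frac{\nu}{2\alpha}.
\]
\end{lemma}

The second is deterministic. For $s>0$, define
\[
Q(s)=\sum_{i=1}^d\Big(\|\Phi(\w_*+s\e_i)-\w_*\|^2+\|\Phi(\w_*-s\e_i)-\w_*\|^2\Big).
\]

\begin{lemma}\label{lem:cross}
Let $\Phi:\R^d\to\R^d$ be any nonexpansive map. If $\|\Phi(\bv)-\bv\|\le\zeta$ and $r=\|\bv-\w_*\|>0$, then for all $s>0$,
\[
\sqrt{Q(s)}\ge s-\sqrt d\,\Big(\frac{s^2}{2r}+\zeta\Big).
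\]
\end{lemma}

\begin{proof}
Translate so that $\w_*=0$. For each $i$, choose $\x_i\in\{s\e_i,-s\e_i\}$ with $\dd{\x_i}{\bv}=s|v_i|$. Since $t\le(t^2+r^2)/(2r)$ for every real $t$,
\[
\|\bv-\x_i\|\le r-\frac{s|v_i|}{r}+\frac{s^2}{2r}.
\]
By nonexpansiveness, $r-\zeta\le\|\Phi(\bv)\|\le\|\Phi(\x_i)\|+\|\bv-\x_i\|$. Therefore
\[
\frac{s|v_i|}{r}\le\|\Phi(\x_i)\|+\frac{s^2}{2r}+\zeta,\qquad i=1,\dots,d .
\]
The left sides form a vector of norm $s$. By the triangle inequality, the right sides form a vector of norm at most $\sqrt{Q(s)}+\sqrt d\,(s^2/(2r)+\zeta)$.
\end{proof}

To prove the theorem, put $s_0=4\sqrt d\max\{\sqrt{\nu/(\alpha\delta)},\zeta\}$ and fix $s>s_0$. Then $\nu/(2\alpha)\le\delta s^2/(32d)$ and $\sqrt d\,\zeta\le s/4$. Lemma~\ref{lem:pass} gives
\[
\E\,Q(s)\le2d\Big(\frac{\delta s^2}{32d}+\frac{\delta s^2}{32d}\Big)=\frac{\delta s^2}{8}.
\]
Let $F_s$ be the event that some $\bv$ has $\|\Phi(\bv)-\bv\|\le\zeta$ and $\|\bv-\w_*\|\ge2s\sqrt d$. On $F_s$, Lemma~\ref{lem:cross} gives $\sqrt{Q(s)}\ge s-s/4-s/4=s/2$. Markov's inequality yields $\Pr(F_s)\le\delta/2$.

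As $s$ decreases to $s_0$, the events $F_s$ increase to the event that the conclusion of the theorem fails. That event therefore has probability at most $\delta/2$. This includes the case $s_0=0$. \qed

\subsection{Proof of Theorem~\ref{thm:refine}}

The number of examples is at most $T_0\big(m+2^{q+1}+k2^q+384(2k+1)2^q\big)$, which has the stated order by~(\ref{eq:param}). Put $b=2^{-q}\nu$. The next two lemmas, proved in Appendices~\ref{app:sgd} and~\ref{app:mom}, describe a single stage and the comparisons between candidates.

\begin{lemma}\label{lem:stage}
The output $\bar\w$ of a stage of level $i\ge0$ started at $\w_0\in\cH$ satisfies
\[
\E\,\cE(\bar\w)\le\frac\alpha8\|\w_0-\w_*\|^2+2^{-i}\nu\le\frac14\cE(\w_0)+2^{-i}\nu .
\]
\end{lemma}

\begin{lemma}\label{lem:mom}
With probability at least $1-2^{-k}$, all $i,j\in\{0,\dots,k\}$ satisfy
\[
\big|\widehat\Delta(\bc_i,\bc_j)-\cE(\bc_i)+\cE(\bc_j)\big|\le\frac14\max\{\cE(\bc_i),\cE(\bc_j),b\}.
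\]
\end{lemma}

We first show that some candidate is good. Let $a=\frac\alpha2\|\bu-\w_*\|^2$. By Lemma~\ref{lem:stage}, the expected excess risk after the $m$ stages of level $0$ is at most $4^{-m}a+\frac43\nu$. By induction on $i$, after the stage of level $i$ in line 2 it is at most $4^{-m-i}a+2^{1-i}\nu$. Write $X_j=\cE(\bc_j)$ and
\[
h=4^{-m-q}a+4b,
\]
so that $\E X_0\le h$. Let $I_j$ be the indicator that $X_0,\dots,X_j$ all exceed $h$. When $I_{j-1}=1$ we have $b\le X_{j-1}/4$, so Lemma~\ref{lem:stage} bounds the conditional mean of $X_j$ given the past by $X_{j-1}/2$. Consequently
\[
\E[X_jI_j]\le\E[X_jI_{j-1}]\le\tfrac12\E[X_{j-1}I_{j-1}],
\]
and $h\Pr(I_k=1)\le\E[X_kI_k]\le2^{-k}h$. Thus $\min_jX_j\le h$ with probability at least $1-2^{-k}$. If $h=0$, the same holds because $X_0=0$ almost surely.

We now show that the selected candidate is almost as good. Assume that $\min_jX_j\le h$ and that the conclusion of Lemma~\ref{lem:mom} holds. This has probability at least $1-2^{1-k}\ge1-\delta/2$. Let $\bc$ be a candidate of smallest risk. For every $j$ we have $\max\{X_j,b\}\le h+X_j-\cE(\bc)$, and hence
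\[
\widehat\Delta(\bc,\bc_j)\le\cE(\bc)-X_j+\tfrac14\max\{X_j,b\}\le h/4 .
\]
The selection rule then forces $\widehat\Delta(\wh,\bc)\le h/4$. If $\cE(\wh)>h$, Lemma~\ref{lem:mom} also gives $\widehat\Delta(\wh,\bc)\ge\frac34\cE(\wh)-h$, so that $\cE(\wh)\le5h/3$. In either case
\[
\cE(\wh)\le2h\le2^{-q}\big(4^{-m}\alpha\|\bu-\w_*\|^2+8\nu\big).
\]
Since $2^{-q}\le\tau/18$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}

Let $\Phi$ be the pass map of the $n$ examples, now with $\eta=1/\beta$. Since $\eo=0$, almost surely $\ell(\w_*,\z)=0$, and so $\nabla\ell(\w_*,\z)=0$. For $\w\in\cH$, inequality~(\ref{eq:coco}) and strong convexity give
\[
\E\|G_\z(\w)-\w_*\|^2\le\|\w-\w_*\|^2-\frac1\beta\dd{\nabla\cL(\w)}{\w-\w_*}\le\Big(1-\frac1\kappa\Big)\|\w-\w_*\|^2 .
\]
Hence $\E\,Q(s)\le2ds^2(1-1/\kappa)^n$.

Any empirical minimizer has zero loss, and therefore zero gradient, on every example. It is thus a fixed point of $\Phi$. Fix $r_0>0$ and $0<s<2r_0/\sqrt d$. By Lemma~\ref{lem:cross} and Markov's inequality, an empirical minimizer at distance at least $r_0$ from $\w_*$ exists with probability at most
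\[
2d\,(1-1/\kappa)^n\Big(1-\frac{s\sqrt d}{2r_0}\Big)^{-2}.
\]
Letting $s\to0$ and then $r_0\to0$ proves the bound.

For sharpness, let $\cH$ be a ball centered at $0$, and take
\[
\ell(\w,\z)=\frac\beta2\sum_{i=1}^d\Big(z_i^+\max\{w_i,0\}^2+z_i^-\max\{-w_i,0\}^2\Big),
\]
where the $2d$ bits $z_i^\pm$ are independent with mean $1/\kappa$. Then $\cL(\w)=\frac\alpha2\|\w\|^2$. The empirical minimizer fails to be unique exactly when one of the $2d$ bits is zero in all $n$ examples. This has probability $1-(1-(1-1/\kappa)^n)^{2d}$, which is asymptotic to $2d(1-1/\kappa)^n$ as $n\to\infty$. \qed

\section{Conclusions}\label{sec:conc}

We have determined the sample complexity of reaching a feasible target risk with smooth convex losses and a strongly convex risk. In the worst case, this class is no harder than its quadratic members. The logarithm of the inverse target matters only until it reaches the logarithm of the dimension, and knowing the target saves at most a constant factor.

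Some questions remain. Our constants are large, and our algorithm needs $\alpha$ and $\beta$. We do not know whether plain ERM attains~(\ref{eq:intro}) at constant confidence when $\eo>0$. Finally, we use convexity of the individual losses to make the pass map nonexpansive, and it would be interesting to know the exact sample complexity when only the risk is convex.

\appendix

\section{Proof of Lemmas~\ref{lem:pass} and~\ref{lem:stage}}\label{app:sgd}

Both lemmas follow from a bound on one step. Fix $\w\in\cH$ and $\eta\le1/(4\beta)$, and write $\g=\nabla\ell(\w,\z)$ and $\w^+=G_\z(\w)$. The optimality condition of the projection is $\dd{\w-\eta\g-\w^+}{\w_*-\w^+}\le0$. It gives
\[
\|\w^+-\w_*\|^2\le\|\w-\w_*\|^2-\|\w^+-\w\|^2-2\eta\dd{\g}{\w^+-\w_*}.
\]
Substitute
\[
\dd\g{\w^+-\w_*}=A(\w^+)+\dd{\g-\g_*}{\w-\w_*}+\dd{\g-\g_*}{\w^+-\w}
\]
and complete the square in $\w^+-\w$. The result is
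\[
\|\w^+-\w_*\|^2+2\eta A(\w^+)\le\|\w-\w_*\|^2-2\eta\dd{\g-\g_*}{\w-\w_*}+\eta^2\|\g-\g_*\|^2 .
\]
By strong convexity, $\E\dd{\g-\g_*}{\w-\w_*}\ge B(\w)+\frac\alpha2\|\w-\w_*\|^2$. Using~(\ref{eq:moment}), $4\eta\beta\le1$ and $A,B\ge0$, we obtain
\begin{equation}\label{eq:step}
\E\|\w^+-\w_*\|^2+\eta\,\E A(\w^+)+\eta B(\w)\le(1-\eta\alpha)\|\w-\w_*\|^2+2\eta^2\beta\nu .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
The initial projection does not increase the distance to $\w_*$. Drop $A$ and $B$ from~(\ref{eq:step}) and iterate $N$ times with $\eta=1/(4\beta)$. The contraction factor is $(1-1/(4\kappa))^N\le e^{-N/(4\kappa)}$, and the additive terms sum to at most $2\eta\beta\nu/\alpha=\nu/(2\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Here $n\ge32\kappa2^i$ and $\eta=8/(\alpha n)$, so $4\eta\beta\le2^{-i}\le1$. For the analysis only, append one more step, and sum~(\ref{eq:step}) over the steps from $\w_0,\dots,\w_n$. Both $A(\w_t)$ and $B(\w_t)$ appear in the sum for each $1\le t\le n$. Therefore
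\[
\eta\sum_{t=1}^n\E\,\cE(\w_t)\le\|\w_0-\w_*\|^2+2(n+1)\eta^2\beta\nu .
\]
Dividing by $\eta n=8/\alpha$ and using convexity gives $\E\,\cE(\bar\w)\le\frac\alpha8\|\w_0-\w_*\|^2+4\eta\beta\nu$. This proves the first inequality, and the second follows from~(\ref{eq:growth}).
\end{proof}

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

Condition on the candidates, which are independent of the blocks. Fix two of them, $\bu$ and $\bv$, and put $M=\max\{\cE(\bu),\cE(\bv),b\}$. If $M=0$, then $\bu=\bv=\w_*$ and there is nothing to prove. Otherwise, let $Y=\ell(\bu,\z)-\ell(\bv,\z)$ and $\w_t=\bv+t(\bu-\bv)$. Then
\[
Y-\dd{\g_*}{\bu-\bv}=\int_0^1\dd{\nabla\ell(\w_t,\z)-\g_*}{\bu-\bv}\,dt .
\]
By~(\ref{eq:growth}) and convexity, $\|\bu-\bv\|^2\le8M/\alpha$ and $B(\w_t)\le\cE(\w_t)\le M$. Also $\nu=2^qb\le2^qM$. The Cauchy--Schwarz inequality and~(\ref{eq:moment}) now give
\[
\mathrm{Var}(Y)\le\frac{8M}{\alpha}\,(4\beta M+2\beta\nu)\le48\kappa\,2^qM^2 .
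\]
A block has at least $12288\,\kappa2^q$ examples. By Chebyshev's inequality, its average differs from $\E Y$ by more than $M/4$ with probability at most $16\cdot48/12288=1/16$. The median can differ by more than $M/4$ only if at least $k+1$ of the blocks do. This has probability at most $2^{2k+1}16^{-k-1}\le4^{-k}$. Since $\widehat\Delta$ is antisymmetric, it suffices to take a union bound over the $k(k+1)/2\le2^k$ unordered pairs. \qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

By Theorem~\ref{thm:refine} and~(\ref{eq:nu}), it is enough to choose $m$ and to compute $\bu\in\cH$ such that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:goal}
4^{-m}\alpha\|\bu-\w_*\|^2\le\nu+\epsilon .
\end{equation}
We then run $\textsc{Refine}(\bu,m)$. It spends at most one SGD step, or $k+1$ loss evaluations, on each of its examples.

\paragraph{Part (a)} Take $\Phi$ and $m=m'$ as in Algorithm~\ref{alg:main}, and let $\zeta=\sqrt{\epsilon/\alpha}<R$. On the event of Theorem~\ref{thm:fixed}, any $\bv$ with $\|\Phi(\bv)-\bv\|\le\zeta$ yields a point $\bu=\Pi(\bv)$ satisfying~(\ref{eq:goal}). It remains to find such a $\bv$.

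Let $\mathbf p\in\cH$ be a fixed point of $\Phi$. Suppose that $\mathbf h=\bv-\Phi(\bv)$ has norm greater than $\zeta$. Squaring $\|\Phi(\bv)-\mathbf p\|\le\|\bv-\mathbf p\|$ gives $\dd{\mathbf h}{\bv-\mathbf p}\ge\|\mathbf h\|^2/2$. So the half-space $\{\w:\dd{\mathbf h}{\bv-\w}\ge0\}$ contains the ball of radius $\zeta/2$ around $\mathbf p$.

Run the ellipsoid method from the ball of radius $2R$ around $0$, making this cut at each center $\bv$ until $\|\mathbf h\|\le\zeta$. For $d=1$ this is bisection. Each central cut multiplies the volume by at most $e^{-1/(2d+2)}$~\cite{gls}, and the small ball is never removed. Hence there are at most $2d(d+1)\ln(4R/\zeta)=O(d^2\Lambda)$ cuts. Each evaluation of $\Phi$ costs $N=O(\kappa\ln(d/\delta))$ SGD steps.

\paragraph{Part (b)} Set
\[
\gamma=\frac\delta{8\Lambda},\quad\theta=\frac\gamma d,\quad N=\Big\lceil20\kappa\ln\frac1\theta\Big\rceil,\quad J=\Big\lceil\frac{\Lambda}{\ln(1/\theta)}\Big\rceil,\quad r_j=R\theta^j .
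\]
Note that $\theta\le1/16$ and $J\le\Lambda\le1/\theta$. Let $\Phi$ be the pass map of $N$ examples, and let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\R^d$. Starting from $\bu_0=0$, compute
\[
\bu_{j+1}=\Phi\big(\bu_j+r_j\xi_j/\gamma\big),\qquad j=0,\dots,J-1,
\]
and take $\bu=\bu_J$ and $m=\lceil\log_4\theta^{-11}\rceil$. Both $N$ and $\kappa m$ are $O(\kappa\ln(d\Lambda/\delta))$, and $NJ=O(\kappa\Lambda+N)$. This gives the stated costs.

To prove~(\ref{eq:goal}), put $V=\nu/(2\alpha)$. Condition on the sample and on $\bu_j$. If $\|\bu_j-\w_*\|\le r_j$, then the laws of $\bu_j+r_j\xi_j/\gamma$ and $\w_*+r_j\xi_j/\gamma$ have Kullback--Leibler divergence at most $\gamma^2/2$. By Pinsker's inequality, their total variation distance is at most $\gamma$. The second point is independent of the sample, so Lemma~\ref{lem:pass} applies to it, with $e^{-N/(4\kappa)}\le\theta^5$. Removing the conditioning and using Markov's inequality, we get
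\begin{align*}
&\Pr\big(\|\bu_j-\w_*\|\le r_j,\ \|\bu_{j+1}-\w_*\|>r_{j+1}\big)\\
&\qquad\le\gamma+\Pr\big(\|\Phi(\w_*+r_j\xi_j/\gamma)-\w_*\|>r_{j+1}\big)\\
&\qquad\le\gamma+\frac{\theta^3d}{\gamma^2}+\frac{V}{r_{j+1}^2}\ \le\ 2\gamma+\frac V{r_{j+1}^2}.
\end{align*}
Let $i$ be the first index in $\{0,\dots,J-1\}$ with $r_{i+1}^2<V/\gamma$, and let $i=J$ if there is none. This index is not random. Summing over $j<i$ shows that $\|\bu_i-\w_*\|\le r_i$ with probability at least $1-3\gamma J$. If $i=J$, then on this event $\alpha\|\bu-\w_*\|^2\le\alpha R^2e^{-2\Lambda}\le\epsilon$.

Suppose that $i<J$. Then $V>0$ and $r_i\le\sqrt V\theta^{-2}$. By nonexpansiveness,
\[
\|\bu_J-\w_*\|\le\|\bu_i-\w_*\|+\sum_{j=i}^{J-1}\Big(\frac{r_j}\gamma\|\xi_j\|+\|\Phi(\w_*)-\w_*\|\Big).
\]
By Lemma~\ref{lem:pass}, the sum has mean at most $J(r_i\sqrt d/\gamma+\sqrt V)\le2\sqrt V\theta^{-4}$. It therefore exceeds $2\sqrt V\theta^{-5}$ with probability at most $\theta\le\gamma$. Outside the two exceptional events,
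\[
\alpha\|\bu-\w_*\|^2\le9\alpha V\theta^{-10}\le\nu\theta^{-11}\le4^m\nu .
\]
In both cases~(\ref{eq:goal}) fails with probability at most $4\gamma J\le\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may give the learner exactly $T$ examples. An example consists of a random set $I\subseteq\{1,\dots,d\}$ and the coordinates $(y_i)_{i\in I}$ of an independent random vector $\mathbf y$. Each index belongs to $I$ with probability $1/\kappa$. The loss and the risk are
\[
\ell(\w,\z)=\frac\beta2\sum_{i\in I}(w_i-y_i)^2,\qquad\cL(\w)=\frac\alpha2\,\E\|\w-\mathbf y\|^2 .
\]
If $d>\kappa$, we make the events $\{i\in I\}$ independent. If $d\le\kappa$, we make them disjoint. The problem is then linear prediction with loss $\frac\beta2(\dd\w\x-y)^2$, where $(\x,y)=(\e_i,y_i)$ if $I=\{i\}$ and $(\x,y)=(0,0)$ if $I$ is empty.

\paragraph{The first term} Let $p=\min\{d,\lfloor\alpha R^2/(5\ep)\rfloor\}\ge1$, and suppose that $T\le\frac\kappa2\ln p$. Draw $\w_*$ uniformly from $\{\pm R/\sqrt p\}^p\times\{0\}^{d-p}$, and set $\mathbf y=\w_*$ in all examples, so that $\eo=0$. Let $U$ count the indices $i\le p$ that occur in no example. Since $\kappa\ge2$,
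\[
\mu=\E U=p(1-1/\kappa)^T\ge pe^{-2T/\kappa}\ge1 .
\]
In both constructions, two given indices are both missed with probability at most $(1-1/\kappa)^{2T}$. Hence $\E U^2\le\mu+\mu^2$, and $\Pr(U>0)\ge\mu^2/\E U^2\ge1/2$.

Given the sample, the sign of the first missed coordinate of $\w_*$ is uniform. So with conditional probability at least $1/2$, the learner errs by at least $R/\sqrt p$ in that coordinate. Its risk is then at least $\alpha R^2/(2p)>2\ep$. Thus for some $\w_*$ the learner fails with probability at least $1/4>\delta$, a contradiction.

\paragraph{The second term} Define $\rho,a>0$ by $\rho^2=2\tau/(1+2\tau)$ and $a^2=2(1+2\tau)\ep/\alpha$. Under $\D_\pm$, let $y_1\in\{a,-a\}$ have mean $\pm a\rho$, and let the other coordinates of $\mathbf y$ vanish. Since $a^2\rho^2=4\tau\ep/\alpha\le R^2$, the minimizer is $\pm a\rho\,\e_1$, and $\eo=\frac\alpha2a^2(1-\rho^2)=\ep$.

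An output whose first coordinate is zero or has the wrong sign has risk at least $(1+2\tau)\ep$. The learner therefore yields a test between $\D_+^T$ and $\D_-^T$ with both error probabilities at most $\delta$. The Kullback--Leibler divergence between these laws is
\[
\frac T\kappa\,\rho\ln\frac{1+\rho}{1-\rho}\le\frac T\kappa\cdot\frac{2\rho^2}{1-\rho^2}=\frac{4\tau T}\kappa .
\]
By the Bretagnolle--Huber inequality~\cite[Lemma 2.6]{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-4\tau T/\kappa}$, that is, $T\ge\frac\kappa{4\tau}\ln\frac1{4\delta}$. \qed

\begin{thebibliography}{99}

\bibitem{bm} D.~Bartl and S.~Mendelson. On Monte-Carlo methods in convex stochastic optimization. arXiv:2101.07794, 2021.

\bibitem{ddxz} D.~Davis, D.~Drusvyatskiy, L.~Xiao, and J.~Zhang. From low probability to high confidence in stochastic convex optimization. \emph{JMLR}, 22, 2021. arXiv:1907.13307.

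\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{hk} E.~Hazan and S.~Kale. Beyond the regret minimization barrier: an optimal algorithm for stochastic strongly-convex optimization. In \emph{COLT}, 2011.

\bibitem{hs} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016. arXiv:1307.1827.

\bibitem{hks} Z.~Huang, L.~Khachiyan, and K.~Sikorski. Approximating fixed points of weakly contracting mappings. \emph{Journal of Complexity}, 15, 1999.

\bibitem{jp} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

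\bibitem{kras} M.~A. Krasnosel'ski\u{\i}. Two remarks on the method of successive approximations. \emph{Uspekhi Mat. Nauk}, 10, 1955.

\bibitem{ll} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Annals of Statistics}, 48, 2020.

\bibitem{lm} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. arXiv:1608.00757, 2016.

\bibitem{mj} M.~Mahdavi and R.~Jin. Passive learning with target risk. In \emph{COLT}, 2013. arXiv:1302.2157.

\bibitem{mb} E.~Moulines and F.~Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{NIPS}, 2011.

\bibitem{nsw} D.~Needell, N.~Srebro, and R.~Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In \emph{NIPS}, 2014.

\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

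\bibitem{nddg} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.

\bibitem{stich} S.~U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vkl} S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

\bibitem{zyj} L.~Zhang, T.~Yang, and R.~Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. In \emph{COLT}, 2017. arXiv:1702.02030.

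\bibitem{zz} L.~Zhang and Z.-H. Zhou. Stochastic approximation of smooth and strongly convex functions: Beyond the $O(1/T)$ convergence rate. In \emph{COLT}, 2019. arXiv:1901.09344.

\bibitem{zhu} B.~Zhu, S.~Li, M.~Yi, and Y.~Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.

\end{thebibliography}

\end{document}
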